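# The Least Eigenvalue of Sparse Spherical Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least adjacency eigenvalue of the threshold random geometric graph on $\mathbb S^{d-1}$ with $n$ vertices and edge density $p\to0$. For $np\ge(\log n)^{C}$ and every $d=d_n\ge3$, with high probability,
$$\lambda_{\min}(A)=-(1+o(1))\Big(s+\frac1s\Big)\sqrt{np},\qquad s=\max\Big\{1,\ \frac{n\Lambda_-}{\sqrt{np}},\ \Big\lfloor\frac{2\log n}{d\log d}\Big\rfloor^{1/2}\Big\},$$
away from the jumps of the integer part. Here $-\Lambda_-$ is the least eigenvalue of the spherical cap operator. Earlier bounds treat both ends of the spectrum together and can exceed this value by a power of $n$. At a fixed connection angle, the Erdős–Rényi value $-2\sqrt{np}$ persists until $(\log n)/d$ reaches the Kabatiansky–Levenshtein exponent for spherical codes. At $d\asymp\log n/\log\log n$, clusters of nearly coincident points produce an infinite sequence of further transitions, with limits $-(j+1)/\sqrt j$ for $\lambda_{\min}(A)/\sqrt{np}$. The proof combines a local law for Poisson samples with an exact resolvent identity that excludes outliers.

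## 1 Introduction

Place $n$ independent uniform points on $\mathbb S^{d-1}$ and join two of them if their inner product is at least $\tau$, with $\tau$ tuned so that each edge has probability $p$. The large positive eigenvalues of the adjacency matrix $A$ come from slowly varying functions on the sphere. They limit expansion and make it possible to estimate the points. The least eigenvalue controls cuts, independent sets and colorings, and slowly varying functions say nothing about it.

Fernandez V and Zhu (2026) bound every nontrivial eigenvalue of $A$ in absolute value by $O(\sqrt{np\log n}+np\tau)$. They conjecture that the correct scale is $\max\{\sqrt{np},n\Lambda\}$, where $\Lambda\asymp p\tau$ is the norm of the centered cap operator. Their formula for the eigenvalues of that operator shows that its norm is attained at a positive eigenvalue. This leaves the other end of the spectrum undetermined:

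> *How negative is the least eigenvalue, and which features of the geometry does it detect?*

Three mechanisms compete. The sparse bulk gives $-2\sqrt{np}$, as in $G(n,p)$ (Benaych-Georges et al., 2020). An oscillating spherical harmonic can push an eigenvalue below the bulk. So can a few vertices with almost identical neighborhoods. We compute all three contributions and prove that there is no other.

**Spectra of geometric graphs.** Two-sided bounds with larger logarithmic factors were proved by Liu et al. (2023) and, for $p=1/2$, by Bangachev and Bresler (2024). Cao and Zhu (2025) prove a semicircle law for $d=\Omega(np\log(1/p))$, which implies $\lambda_{\min}(A)\le-(2-o(1))\sqrt{np}$ in that range. Both of our transitions occur in far lower dimension.

**Kernel matrices and outliers.** For a fixed kernel, the rescaled sample spectrum converges to the population spectrum (Koltchinskii and Giné, 2000). When $n$ is polynomial in $d$, inner-product kernel matrices have a known limiting law (Lu and Yau, 2022), and their extreme eigenvalues are studied by Fan and Montanari (2019) and Kogan et al. (2024). Our kernel is sparse and discontinuous, $n$ may be superexponential in $d$, and the relevant harmonic degrees diverge. The function $s+1/s$ is the usual outlier location for a deformed Wigner matrix (Féral and Péché, 2007). It also describes the outliers caused by high degrees in $G(n,p)$ (Alt et al., 2021; Tikhomirov and Youssef, 2021).

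**Spherical codes.** Kabatiansky and Levenshtein (1978) bound the size of a spherical code using the first degree at which a Gegenbauer polynomial becomes negative at $\tau$. Bachoc et al. (2009) use the minimum over all degrees to bound sets that avoid one distance. The same two quantities govern the negative spectrum of the cap operator.

## 2 Main results

Write $\tau=\cos\alpha$ with $0<\alpha<\pi/2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. The operator on $L^2(\sigma)$ with kernel $\mathbf 1_{\{\langle x,y\rangle\ge\tau\}}$ acts on spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell$, given explicitly in (A.1). Define
$$\Lambda_-=-\min_\ell\lambda_\ell,\qquad \theta=\frac{n\Lambda_-}{\sqrt{np}},\qquad \beta=\frac{2\log n}{d\log d},\qquad s=\max\big\{1,\theta,\sqrt{\lfloor\beta\rfloor}\big\}.$$

### 2.1 The least eigenvalue in every dimension

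**Theorem 2.1 (Least eigenvalue).** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$d=d_n\ge3,\qquad p\to0,\qquad np\ge(\log n)^{C_0},$$
*and that no integer $j\ge2$ is a limit point of $\beta$. Then*
$$\frac{\lambda_{\min}(A)}{(s+1/s)\sqrt{np}}\longrightarrow-1\qquad\text{in probability}.$$

The condition on $\beta$ excludes only the points at which the formula can jump. We do not resolve those critical windows. We also do not reach the connectivity scale $np\asymp\log n$, where the bound of Fernandez V and Zhu still applies.

### 2.2 Logarithmic dimension

For $0<\alpha_0<\pi/2$, the Kabatiansky–Levenshtein exponent is
$$R_{\rm KL}(\alpha_0)=(1+\rho)\log(1+\rho)-\rho\log\rho,\qquad \rho=\frac{1-\sin\alpha_0}{2\sin\alpha_0}.$$

**Corollary 2.2 (Spherical-code threshold).** *Suppose that $\alpha\to\alpha_0\in(0,\pi/2)$ and $(\log n)/d\to R$, where $\log(1/\sin\alpha_0)<R<\infty$. With high probability,*
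$$-\frac{\lambda_{\min}(A)}{\sqrt{np}}=\begin{cases}2+o(1),&R<R_{\rm KL}(\alpha_0),\\[2pt] \exp\big\{\tfrac d2\big(R-R_{\rm KL}(\alpha_0)+o(1)\big)\big\},&R>R_{\rm KL}(\alpha_0).\end{cases}$$

**Comparison with two-sided bounds.** At $\alpha=\pi/3$, the first case covers $2^{0.208d}\le n\le2^{0.401d}$. Here $\tau=1/2$, so the bounds of Liu et al. and of Fernandez V and Zhu have the trivial order $np$. The least eigenvalue nevertheless agrees to first order with that of $G(n,p)$.

### 2.3 Sublogarithmic dimension

**Corollary 2.3 (Staircase).** *Suppose that $np\ge(\log n)^{C_0}$, that $\log(np)=o(\min\{d,\log n\})$, and that $d\log\log n/\log n\to c\in[0,\infty]$. With high probability,*
$$-\frac{\lambda_{\min}(A)}{\sqrt{np}}=(1+o(1))\times\begin{cases}2,&c>1,\\[2pt] (j+1)/\sqrt j,&\frac2{j+1}<c<\frac2j,\quad j=2,3,\dots,\\[2pt] \sqrt{2\log n/(d\log d)},&c=0.\end{cases}$$

**Interpretation.** Points at distance $o(\alpha/\sqrt d)$ share almost all their neighbors. The largest such cluster has about $\lfloor\beta\rfloor+1$ points, and a cluster of $j+1$ points acts like one vertex of degree $(j+1)np$. It creates an outlier although every actual degree is $(1+o(1))np$.

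In particular, the one-sided analogue $\max\{\sqrt{np},n\Lambda_-\}$ of the scale conjectured by Fernandez V and Zhu is incorrect. For polylogarithmic $np$ and $d\sim(\log\log n)^2$, it is too small by a factor $(\log n)^{1/2-o(1)}$. Thus their term $\sqrt{np\log n}$ is nearly attained at the lower edge. This does not contradict their two-sided conjecture.

### 2.4 Proof overview

We study the largest eigenvalue of $K=-A/(s\sqrt{np})$ for a Poisson sample.

**Population spectrum.** A diffusion limit at the boundary of a cap shows that its squared harmonic coefficients follow a Cauchy law. Almost all of their mass therefore lies on eigenvalues much smaller than $\Lambda_-$.

**Local law.** Call two points twins if harmonics of high degree cannot separate them. Resolvent forms at a point concentrate once its twins are removed. The difficulty is that adding a third point could change such a form substantially. This change is a product of two off-diagonal terms, which permits a bootstrap.

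**Excluding outliers.** An exact identity expresses the error in the expected resolvent as a product of two small quantities. It follows that the expected number of eigenvalues above a level falls by a constant factor whenever the level rises by $2(\log n)^{-2}$. Excluding outliers through expected counts goes back at least to Haagerup and Thorbjørnsen (2005). Here the contraction replaces their $O(n^{-2})$ resolvent estimate.

**Organization and notation.** Section 3 proves the local law. Sections 4 and 5 bound $\lambda_{\max}(K)$ from above and below. The appendices prove the population estimates.

We write $L=\log n$. Let $P_\ell=P_\ell^{(d)}$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $P_\ell(1)=1$, let $N_\ell$ be the dimension of the degree-$\ell$ harmonics, and put $N_{\le\ell}=\sum_{i\le\ell}N_i$ and $E_\ell=\ell(\ell+d-2)$. Standard facts about these objects are in Dai and Xu (2013) and Szegő (1975). Constants $c,C$ may change between occurrences, and $n$ is always large.

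## 3 A local law for the Poisson model

### 3.1 Normalization and two population inputs

By interlacing, adding points can only decrease $\lambda_{\min}(A)$. With high probability, a sample of size $n$ can be nested between Poisson samples of mean sizes $(1\pm1/L)n$. These changes multiply $s$ by $1+o(1)$. After increasing $C_0$, it therefore suffices to treat a Poisson process $\mathcal X$ of intensity $\mu=n\sigma$.

We pass to subsequences freely. In particular, we assume that $s^{-2}\to v\in[0,1]$, that $\beta$ converges in $[0,\infty]$, and that $d$ is constant or tends to infinity. Put
$$\omega_\ell=\frac{N_\ell\lambda_\ell^2}{p},\qquad \kappa=\frac{d-2}{2}\cot\alpha,\qquad \ell(a)=\min\{\ell:E_\ell\ge a\kappa^2\}.$$
By Parseval's identity, $\omega$ is a probability distribution on $\ell\ge0$.

**Proposition 3.1 (Cap spectrum).** *We have*
$$4^{-d-1}p\tau\le\Lambda_-\le2pe^{-cd\tau^2},\qquad d\tau^2\ge c\min\{d,\log(1/p)\}.\tag{3.1}$$
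*If $d\to\infty$, then the following also hold.*

1. *Under $\omega$, the ratio $E_\ell/\kappa^2$ converges in law to $1+\mathsf Z^2$, where $\mathsf Z$ is standard Cauchy.*
2. *For fixed $1<a<2$, we have $c_a\alpha p/N_{\ell(a)}\le\Lambda_-^2\le C\alpha p/N_{\ell(1)}$.*
3. *Under $\omega$, the ratio $\lambda_\ell/\Lambda_-$ tends to zero in probability.*

The proof is in Appendix A. Define
$$k(x,y)=k_x(y)=-\frac{\mathbf 1_{\{\langle x,y\rangle\ge\tau,\ x\ne y\}}}{s\sqrt{np}}.$$
For a finite set $Y$, let $K_Y=(k(x,y))_{x,y\in Y}$, and put $K=K_{\mathcal X}$. Theorem 2.1 is the assertion that
$$\lambda_{\max}(K)\to\lambda_*:=1+v\qquad\text{in probability}.$$

The operator $T$ on $L^2(\mu)$ with kernel $k$ has eigenvalues $t_\ell=-n\lambda_\ell/(s\sqrt{np})$. They satisfy
$$t_\ell\le1,\qquad |t_\ell|\le|\lambda_\ell|/\Lambda_-,\qquad v_\ell:=N_\ell t_\ell^2/n=\omega_\ell/s^2.$$
We write $\|\cdot\|_q$ for the $L^q(\mu)$ norm and $(f,g)=\int fg\,d\mu$, without conjugation. In matrix expressions a function stands for its vector of values, and $\|\cdot\|$ is the Euclidean or operator norm.

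Let $M$ be a large absolute constant and put $\varepsilon=L^{-M}$. We choose $C_0\ge2M$, so that $|k|\le\varepsilon$. Also $\|k_x\|_2\le1$. Set
$$\ell_0=\min\{\ell:N_{\le\ell}>\varepsilon^2n\},\qquad H(x,y)=\sup_{\ell\ge\ell_0}|P_\ell(\langle x,y\rangle)|.$$
Call $x$ and $y$ *twins*, written $x\sim y$, if $x=y$ or $H(x,y)>\varepsilon s^2$. Let $B_x=\{y:y\sim x\}$ and $B_S=\bigcup_{x\in S}B_x$. The *cluster* of $x$ is its component in the twin graph on $\mathcal X\cup\{x\}$.

**Lemma 3.2 (Twins).** *If $C_0$ is large in terms of $M$, then the following hold.*

1. *$\mu(B_x)\le\varepsilon$.*
2. *Either $s^2\ge1/\varepsilon$, in which case $B_x=\{x\}$, or $d\ge M\log L$.*
3. *For each $\delta>0$ there is $c>0$ such that*
$$\mathbb P\Big\{\sum_{y\in\mathcal X\cap B_x}H(x,y)>(1+\delta)s^2\Big\}\le n^{-1-c}.$$

The proof is in Appendix B.

**Conventions on errors.** A quantity is *tame* if it is $O(L^C)$ with $C$ independent of $M$. It is *negligible* if, for every $a$, it is $O(L^{-a})$ once $M$ is large enough in terms of $a$. We write $\approx$ for equality up to a negligible error. These exponents may depend on the exponents in tame hypotheses, but never on the parameter sequence or on an accuracy $\delta$. Only finitely many exponents are needed in the end, so one absolute $M$ suffices.

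An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-cL^2})$. All such bounds are uniform in deterministic points and sets. Every random variable below is bounded by a fixed polynomial in $n+|\mathcal X|$. An event of probability $\mathfrak p$ therefore contributes at most $n^C(\mathfrak p+e^{-cn})$ to any expectation.

### 3.2 Probabilistic tools

Put $D_wF=F(\mathcal X\cup\{w\})-F(\mathcal X)$. We use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017):
$$\mathbb E\sum_{w\in\mathcal X}F(w,\mathcal X\setminus\{w\})=\int\mathbb EF(w,\mathcal X)\,d\mu(w),\qquad \operatorname{Var}F\le\mathbb E\int|D_wF|^2d\mu(w).$$
Given the cluster $S$ of a point, the remaining points form a Poisson process on the complement of $B_S$. Moreover, $\mathcal X\setminus W$ has the law of $\mathcal X$ conditioned to avoid $W$. Hence
$$\mathbb EF(\mathcal X\setminus W)\le2\,\mathbb EF(\mathcal X)\qquad\text{if }F\ge0\text{ and }\mu(W)\le1/2.\tag{3.2}$$

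We also use two matrix Chernoff bounds. Let $\phi_1,\dots,\phi_N$ be i.i.d. vectors in a separable Hilbert space with $\|\phi_i\|^2\le b$, and put $\mathcal S=\sum_i\phi_i\otimes\phi_i$. For $r\ge1$,
$$\mathbb P\{\|\mathcal S\|>C(\|\mathbb E\mathcal S\|+br)\}\le CNe^{-r}\tag{3.3}$$
(Fernandez V and Zhu, 2026, Appendix D). In dimension $N'$, if $\mathbb E\mathcal S\succeq\frac34I$, then $\mathcal S\succeq\frac12I$ except with probability $N'e^{-c/b}$ (Tropp, 2012).

**Lemma 3.3 (Typical differences).** *Let $F$ be a square-integrable complex functional of a Poisson process with finite intensity $\mu'$. Let $\mathcal B_w$ be the event that $|D_wF|>b$ or $\int|D_yF|^2d\mu'(y)>b^2$. For $r\ge2$,*
$$\mathbb P\{|F-\mathbb EF|>rb\}\le4e^{-cr}+b^{-2}\int\mathbb E\big[|D_wF|^2\mathbf 1_{\mathcal B_w}\big]d\mu'(w).$$

*Proof.* Give the points independent uniform arrival times in $[0,1]$. By the Clark–Ocone formula (Last and Penrose, 2011), $F-\mathbb EF$ is the compensated Poisson integral of $\mathbb E[D_wF\mid\mathcal F_{t-}]$. Split $D_wF$ according to $\mathcal B_w$. The part on $\mathcal B_w^c$ gives a martingale with jumps at most $b$ and, by Jensen's inequality, predictable variation at most $b^2$. The martingale Bernstein inequality bounds its tail at $(r-1)b$ by $4e^{-cr}$. Apply the Itô isometry and Chebyshev's inequality at level $b$ to the other part. ∎

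### 3.3 A priori estimates

Let $\Sigma=\int k_wk_w^\top d\mu(w)$, a matrix indexed by $\mathcal X$.

**Lemma 3.4 (A priori bounds).** *Each of the following holds w.o.p.*

1. *For a given $x$, we have $\|k_x\|^2\le2$, and the cluster of $x$ has at most $L^2$ points. For a given $f$ with $\|f\|_2$ and $\|f\|_\infty$ tame, $\|f\|$ is tame.*
2. *$K\preceq CL^2I$ and $\Sigma\preceq4K^2+CL^4I$.*
3. *For all $h\in\mathbb C^{\mathcal X}$ with $\|h\|+\|Kh\|\le1$, the function $F(w)=k_w^\top h$ has $\|F\|_2$ tame and $\|F\|_4$ negligible.*

*Proof.* **Step 1: Norms and clusters.** The norm bounds follow from Bernstein's inequality. If the cluster has more than $j$ points, it contains a tree on $x$ and $j$ sample points. The expected number of such trees is at most $(j+1)^{j-1}\varepsilon^j/j!\le e(e\varepsilon)^j$.

**Step 2: One-sided operator bounds.** Split $k=k^{(0)}+k^{(1)}$, where $k^{(1)}$ consists of the degrees with $t_\ell<-L^2$. Split $K$ and $\Sigma$ accordingly. Since $\sum v_\ell\le1$, the operator with kernel $k^{(1)}$ has rank at most $nL^{-4}$, and $|k^{(1)}|\le L^{-2}$. Thus $k^{(0)}$ has entries and section norms at most $1$, and operator norm at most $L^2$.

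We apply the decoupling argument of Fernandez V and Zhu (2026, Section 3) to $k^{(0)}$. Condition on $|\mathcal X|\in[3n/4,2n]$. Applied to the sections, (3.3) gives $\|\Sigma^{(0)}\|\le CL^4$ w.o.p. For $y$ in an independent sample of the same size, the columns $k^{(0)}_y$ have squared norms at most $CL^2$ w.o.p. Truncate them at this level and apply (3.3) given $\mathcal X$. The matrix with these columns then has norm at most $CL^2$ w.o.p. Tail decoupling (de la Peña and Giné, 1999, Theorem 3.4.1) transfers this bound, up to absolute constants, to the off-diagonal part of $K^{(0)}$. Hence $\|K^{(0)}\|\le CL^2$.

Write $K^{(1)}=\Phi D\Phi^\top$, where $D\prec0$ is diagonal and the columns of $\Phi$ are sampled $L^2(\mu)$-orthonormal harmonics. This gives $K\preceq CL^2I$. The rows of $\Phi$ have squared norm at most $L^{-4}$, so $\Phi^\top\Phi\succeq\frac12I$ w.o.p. Therefore
$$\Sigma^{(1)}=\Phi D^2\Phi^\top\preceq2(K^{(1)})^2\preceq4K^2+4\|K^{(0)}\|^2I.$$

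**Step 3: The fourth moment.** We use a duality argument of Halász–Montgomery type. By part 2, $\|F\|_2^2=h^*\Sigma h$ is tame. By the addition formula, a function $g$ supported on degrees below $\ell_0$ satisfies $\|g\|_\infty\le\varepsilon\|g\|_2$. The low-degree part of $F$ is thus negligible in $L^4$. The rest is $F'(w)=(k'_w)^\top h$, where $k'$ is $k$ with the low degrees removed, and $|k'|\le2\varepsilon$.

The overlap $O(w,w')=(k'_w)^\top k'_{w'}$ has mean $\sum_{\ell\ge\ell_0}v_\ell P_\ell(\langle w,w'\rangle)$, of modulus at most $\varepsilon+\mathbf 1_{w\sim w'}$. By Bernstein's inequality it is within $\sqrt\varepsilon$ of its mean w.o.p. Fubini's theorem and Markov's inequality then give, w.o.p.,
$$|O(w,w')|\le2\sqrt\varepsilon+\mathbf 1_{w\sim w'}+\iota(w,w'),\qquad\|\iota\|_{L^4(\mu\otimes\mu)}\le\sqrt\varepsilon.$$
The kernel $\mathbf 1_{w\sim w'}$ has sections of $L^2$ norm at most $\sqrt\varepsilon$. By Young's inequality it maps $L^{4/3}$ to $L^4$ with norm at most $\sqrt\varepsilon$. Apply Cauchy–Schwarz to $\|F'\|_4^4=h^\top\int k'_w\overline{F'(w)}|F'(w)|^2d\mu(w)$ to obtain
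$$\|F'\|_4^8\le\iint|O(w,w')|\,|F'(w)|^3|F'(w')|^3\,d\mu\,d\mu\le2\sqrt\varepsilon\big(\|F'\|_3^6+\|F'\|_4^6\big).$$
Since $\|F'\|_3^6\le\|F'\|_2^2\|F'\|_4^4$, the norm $\|F'\|_4$ is negligible. ∎

### 3.4 Resolvent forms

For a finite set $Y$, define $G_Y=(z-K_Y)^{-1}$ and
$$Q_Y(f,g)=f^\top G_Yg,\qquad u_Y(x,f)=f(x)+Q_Y(k_x,f),\qquad \xi_Y(x)=\frac1{z-Q_Y(k_x,k_x)}.$$
We abbreviate $u_Y(x,k_y)$ to $u_Y(x,y)$ and omit the subscript when $Y=\mathcal X$. For $S$ disjoint from $Y$, block inversion gives
$$\begin{aligned}(G_{Y\cup S})_{SS}&=(z-u_Y(S,S))^{-1},\\ (G_{Y\cup S}f)_S&=(z-u_Y(S,S))^{-1}u_Y(S,f),\\ Q_{Y\cup S}(f,g)&=Q_Y(f,g)+u_Y(S,f)^\top(z-u_Y(S,S))^{-1}u_Y(S,g).\end{aligned}\tag{3.4}$$
The inverse here has norm at most $1/|\operatorname{Im}z|$.

The corresponding population quantities are
$$m_\zeta(x,y)=(k_x,(\zeta-T)^{-1}k_y)=\sum_\ell\frac{v_\ell P_\ell(\langle x,y\rangle)}{\zeta-t_\ell},\qquad m(\zeta)=\sum_\ell\frac{v_\ell}{\zeta-t_\ell}.$$
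Cauchy–Schwarz gives $\sum_{\ell<\ell_0}N_\ell|t_\ell|/n\le\varepsilon$, and so
$$|m_\zeta(x,y)|\le H(x,y)\sum_\ell\frac{v_\ell}{|\zeta-t_\ell|}+\varepsilon\sup_\ell\frac{|t_\ell|}{|\zeta-t_\ell|}.\tag{3.5}$$

Call $f$ *admissible* if $\|f\|_2$ and $\|f\|_\infty$ are tame. Call $z$ *admissible* if $\eta=\operatorname{Im}z>0$ and both $|z|$ and $1/\eta$ are tame. For such $z$ put
$$\zeta_*=z-\mathbb EQ(k_x,k_x).$$
This number is tame, does not depend on $x$, and has imaginary part at least $\eta$.

**Lemma 3.5 (Mean and variance).** *For admissible $z,f,g$,*
$$\mathbb EQ(f,g)\approx(f,(\zeta_*-T)^{-1}g),\qquad \operatorname{Var}Q(f,g)\le\eta^{-2}\|f\|_4^2\|g\|_4^2+\text{negligible}.$$

*Proof.* W.o.p. both $\|Gf\|$ and $\|KGf\|$ are tame. By Lemma 3.4, $\|u(\cdot,f)\|_2$ is then tame and $\|u(\cdot,f)-f\|_4$ is negligible. By (3.4), $D_wQ(f,g)=\xi(w)u(w,f)u(w,g)$. Hence, w.o.p.,
$$\int|D_wQ(f,g)|^2d\mu(w)\le\eta^{-2}\|f\|_4^2\|g\|_4^2+\text{negligible}.\tag{3.6}$$
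The Poincaré inequality gives the variance bound. Since $\|k_x\|_4^4\le\varepsilon^2$, it also shows that $\mathbb E|\zeta_*\xi(w)-1|^2$ is negligible.

Put $\psi(w)=\mathbb E[\xi(w)u(w,g)]$. The Mecke formula and (3.4) give $\mathbb EQ(f,g)=(f,\psi)$. In particular $\mathbb Eu(w,g)=g(w)+T\psi(w)$. Thus
$$\big((\zeta_*-T)\psi-g\big)(w)=\mathbb E\big[(\zeta_*\xi(w)-1)u(w,g)\big].$$
By Cauchy–Schwarz the right side is negligible in $L^2(\mu)$. Finally, $\|(\zeta_*-T)^{-1}\|\le1/\eta$. ∎

**Proposition 3.6 (Local law).** *Let $z$ and $f$ be admissible. Let $W$ be a Borel set with $B_x\subset W$ and $\mu(W)\le\sqrt\varepsilon$. Then, w.o.p.,*
$$Q_{\mathcal X\setminus W}(k_x,f)\approx(k_x,(\zeta_*-T)^{-1}f).$$

*Proof.* Put $\Gamma=1+8/\eta$. Let $a=L^{-M_0}$, where $M_0$ is any constant so large that $6L^5\Gamma^5\sqrt a\le1$. Take $M$ so large that the negligible errors below are at most $a^4$.

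**Step 1: Concentration from small increments.** Suppose that $\mu(W)\le2\sqrt\varepsilon$, and let $F=Q_{\mathcal X\setminus W}(k_x,f)$. By (3.2) and (3.6), $\int_{W^c}|D_wF|^2d\mu$ is negligible w.o.p. Also $\mathbb EF\approx\mathbb EQ(k_x,f)$, because these variables have tame second moments and agree unless $\mathcal X$ meets $W$.

Suppose that $b\ge a^2$ and $\mathbb P\{|D_wF|>b\}\le\mathfrak p$ for all $w\notin W$. Lemmas 3.3 and 3.5 then give
$$\mathbb P\big\{|F-(k_x,(\zeta_*-T)^{-1}f)|>L^3b\big\}\le n^C(\mathfrak p+e^{-cL^2}).\tag{3.7}$$

**Step 2: A chain of discs.** Let $\eta_j=0.9^{\,j-J}\eta/2$ for $0\le j\le J$, where $J=O(\log L)$ is the least nonnegative integer with $\eta_0\ge4/a$. Let $\mathbb D_j$ be the closed disc with center $\operatorname{Re}z+2i\eta_j$ and radius $\eta_j$. The last disc is centered at $z$. Define
$$\mathfrak p_j=\sup\ \mathbb P\Big\{\max_{\mathbb D_j}|u_{\mathcal X\setminus W}(w,x)|>a\Big\}.$$
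The supremum is over all $W,x,w$ with $B_x\subset W$, $w\notin W$ and $\mu(W)\le2\sqrt\varepsilon-jL^2\varepsilon$. On $\mathbb D_0$ we have $|u|\le\varepsilon+2/\eta_0\le a$ w.o.p. We claim that
$$\mathfrak p_{j+1}\le n^C(\mathfrak p_j+e^{-cL^2}).\tag{3.8}$$
All exceptional events in the proof of this claim have probability bounded by its right side.

On the concentric disc of radius $1.5\eta_j$ we have $|u|\le\Gamma$ w.o.p. If $|u|\le a$ on $\mathbb D_j$, Hadamard's three-circles theorem gives $|u|\le\Gamma a^{3/4}$ on the concentric disc of radius $1.1\eta_j$. That disc contains $\mathbb D_{j+1}$.

Now let $y\not\sim x$, and let $W'\supset B_x\cup B_y$ obey the measure constraint at stage $j$. By (3.4), adding a point outside $W'$ changes $Q_{\mathcal X\setminus W'}(k_x,k_y)$ by at most $b=\Gamma^3a^{3/2}$ on $\mathbb D_{j+1}$. By (3.5), $m_{\zeta_*}(x,y)$ is negligible. Applying (3.7) on a $1/n$-net gives
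$$\max_{\mathbb D_{j+1}}|u_{\mathcal X\setminus W'}(y,x)|\le3L^3\Gamma^3a^{3/2}.\tag{3.9}$$

**Step 3: Restoring a cluster.** Take $W,x,w$ as in the definition of $\mathfrak p_{j+1}$. Condition on the cluster $S$ of $w$ in $(\mathcal X\setminus W)\cup\{w\}$. We may assume $|S|\le L^2$. No point of $S$ is a twin of $x$, since $S$ avoids $W$. The other points are Poisson outside $W'=W\cup B_S$, which obeys the constraint at stage $j$. Thus (3.9) applies to every $y\in S$. Restoring $S\setminus\{w\}$ by (3.4), we obtain on $\mathbb D_{j+1}$
$$|u_{\mathcal X\setminus W}(w,x)|\le(1+L^2\Gamma^2)\cdot3L^3\Gamma^3a^{3/2}\le a.$$
This proves (3.8).

Since $J=O(\log L)$, it follows that $\mathfrak p_J=O(e^{-cL^2})$. For $W$ and $f$ as in the proposition, $|D_wF|$ is therefore at most $a$ times a tame factor w.o.p., and this factor does not depend on $M_0$. Apply (3.7) once more. As $M_0$ can be arbitrarily large, the resulting error is negligible. ∎

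## 4 Proof of the upper bound

Fix $0<\delta<1$. Multiplicative constants, and the constant $c$ in $n^{-1-c}$, may now depend on $\delta$.

**Lemma 4.1 (Self-consistent equation).** *For $\operatorname{Re}z>\lambda_*+\delta$, the equation*
$$\zeta+m(\zeta)=z$$
*has a unique solution $\zeta(z)$ with $\operatorname{Re}\zeta\ge1+\delta/2$. It is analytic and Lipschitz in $z$, is real for real $z$, and satisfies $|m'(\zeta)|\le1-c$. It converges pointwise to*
$$\zeta_\infty(z)=\tfrac12\big(z+\sqrt{z^2-4v}\big).$$
*If $z$ is admissible and $\operatorname{Re}z\ge\lambda_*+2\delta$, then $\zeta_*\approx\zeta(z)$.*

*Proof.* If $d\to\infty$, then $t_\ell\to0$ in $\omega$-probability by Proposition 3.1. Since $t_\ell\le1$,
$$s^2m(\zeta)\to1/\zeta,\qquad s^2m'(\zeta)\to-1/\zeta^2\tag{4.1}$$
uniformly on $\operatorname{Re}\zeta\ge1+\delta/2$. If $d$ is constant, then $v=0$ by (3.1), and $m$ and $m'$ tend to zero there. In both cases $\zeta\mapsto z-m(\zeta)$ is a strict contraction of this half-plane into itself. This gives all assertions but the last. It also shows that $\operatorname{Im}\zeta(z)>0$ when $\operatorname{Im}z>0$.

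By Lemma 3.5, $z':=\zeta_*+m(\zeta_*)\approx z$. Taking imaginary parts, any solution of $\zeta+m(\zeta)=z'$ in the upper half-plane satisfies $\sum v_\ell|\zeta-t_\ell|^{-2}<1$. Two distinct solutions would satisfy $\sum v_\ell(\zeta_1-t_\ell)^{-1}(\zeta_2-t_\ell)^{-1}=1$, contrary to Cauchy–Schwarz. Hence $\zeta_*=\zeta(z')\approx\zeta(z)$. ∎

Fix $x$ and a nonreal $z$ with $\operatorname{Re}z>\lambda_*+\delta$. Put $\zeta=\zeta(z)$ and
$$f_x=\frac{k_x+m_\zeta(x,\cdot)}{\zeta}=(\zeta-T)^{-1}k_x,\qquad \xi=\xi(x),\qquad V=Q(k_x,f_x),\qquad V_0=-m'(\zeta).$$
The function $f_x$ is admissible. Let $\nu$ be $1/n$ times the expected eigenvalue counting measure of $K$. By the Mecke formula,
$$\gamma(z):=\mathbb E\xi=\int\frac{d\nu(\lambda)}{z-\lambda}.$$

**Lemma 4.2 (Exact identity).** *We have*
$$(1-V_0)(1-\zeta\gamma)=\mathbb E\big[(1-\zeta\xi)(V-V_0)\big].\tag{4.2}$$

*Proof.* Note that $\int k_x(y)f_x(y')\,d\mu(x)=m_\zeta(y,y')$. Rotation invariance, the Mecke formula and (3.4) give
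$$\mathbb EV=\frac1n\mathbb E\sum_{y,y'\in\mathcal X}G_{yy'}m_\zeta(y,y')=\mathbb E\big[\xi\,u(x,m_\zeta(x,\cdot))\big].$$
Moreover,
$$u(x,m_\zeta(x,\cdot))=m(\zeta)+\zeta V-Q(k_x,k_x)=\xi^{-1}-\zeta(1-V).$$
Thus $\mathbb E[(1-\zeta\xi)(1-V)]=0$, which rearranges to (4.2). ∎

**Proposition 4.3 (No outliers).** *We have $\mathbb P\{\lambda_{\max}(K)>\lambda_*+3\delta\}\to0$.*

*Proof.* Put $\eta=L^{-3}$, take $t\in[\lambda_*+2\delta,\lambda_*+3\delta]$, and write $\bar\nu(t)=\nu((t,\infty))$.

Let $S$ be the cluster of $x$ and let $Y=\mathcal X\setminus S$. Given $S$ with $|S|\le L^2$, Proposition 3.6 applies to $Y$ at every point of $S$, with $W=B_S$. Let $\Pi$ be the spectral projection of $K_Y$ onto $(t,\infty)$. Define $\widetilde Q$ and $\widetilde u$ as $Q_Y$ and $u_Y$, with $G_Y$ replaced by $G_Y(I-\Pi)$. They are analytic in $\operatorname{Re}z>t$.

**Step 1: The cluster has little weight above $t$.** Let $\eta'=L^{-M_1}$ and $y\in S$. Since $m(\zeta(\cdot))$ is Lipschitz and real on the real axis, the local law and a net give
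$$|\operatorname{Im}Q_Y(k_y,k_y)|\le C\eta'+\text{negligible}$$
w.o.p. on the segment $[t,CL^2+1]+i\eta'$. W.o.p. the spectrum of $K_Y$ lies below $CL^2$. The integral of the left side over the segment is then at least $\frac\pi4\|\Pi k_y\|^2$. Since $M_1$ is arbitrary, $\|\Pi k_y\|$ is negligible w.o.p.

**Step 2: The cluster creates no outlier by itself.** Put $t'=t+\eta$. Compare $\widetilde u$ at $t'$ with $u_Y$ at $t'+i\eta'$. Their entries on $S$ differ by $O(\eta'/\eta^2)+\max_{y\in S}\|\Pi k_y\|^2/\eta'$. Hence, w.o.p., at $z=t'$,
$$\widetilde u(y,y')\approx m_{\zeta}(y,y')\quad(y,y'\in S),\qquad\zeta=\zeta(t')\ge1+\delta/2.$$

Call $y\in S$ bad if the sum of $H(y,y')$ over its twins $y'\in S\setminus\{y\}$ exceeds $(1+\delta/2)s^2$. Among clusters of size at most $L^2$, those containing a bad point cover at most $L^2$ times as many points as there are bad points. By Lemma 3.2 and the Mecke formula, $S$ therefore contains a bad point with probability at most $n^{-1-c}$.

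Suppose it contains none. If $S\ne\{x\}$, then $d\to\infty$, so (4.1) applies. By (3.5) and Gershgorin's theorem, at $z=t'$,
$$\lambda_{\max}(\widetilde u(S,S))\le m(\zeta)+\frac{1+\delta/2}{\zeta}+o(1)\le t'-\zeta+1+o(1)<t'.$$
For $S=\{x\}$ only the diagonal term is present. Thus the event
$$\mathcal G=\{|S|\le L^2\text{ and }\widetilde u(S,S)\preceq t'I\text{ at }z=t'\}$$
has probability at least $1-n^{-1-c}$.

**Step 3: An analytic approximation.** Let $\operatorname{Re}z\ge t+2\eta$. For $\lambda\le t$ we have $\operatorname{Re}(z-\lambda)^{-1}\le(t'-\lambda)^{-1}$. On $\mathcal G$ it follows that
$$\operatorname{Re}\big(z-\widetilde u(S,S)\big)\succeq\eta I.$$
This matrix and its principal submatrices therefore have analytic inverses of norm at most $1/\eta$. With $S'=S\setminus\{x\}$, define
$$\widetilde\xi=\big[(z-\widetilde u(S,S))^{-1}\big]_{xx},\qquad \widetilde V=\widetilde Q(k_x,f_x)+\widetilde u(S',k_x)^\top(z-\widetilde u(S',S'))^{-1}\widetilde u(S',f_x).$$
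By (3.4), the same formulas without tildes give $\xi$ and $V$. The function
$$\Psi(z)=\mathbb E\big[\mathbf 1_{\mathcal G}(1-\zeta\widetilde\xi)(\widetilde V-V_0)\big]$$
is analytic across the real axis in the region $\operatorname{Re}z>t+2\eta$, $|z|<L^3$, and is bounded there by $n^C$.

Now take $z$ in this region with $\operatorname{Im}z=\eta$. The case $\operatorname{Im}z=-\eta$ follows by conjugation. Put
$$\Xi=\|\Pi f_x\|^2+\sum_{y\in S}\|\Pi k_y\|^2.$$
We have $|Q_Y(f,g)-\widetilde Q(f,g)|\le\|\Pi f\|\|\Pi g\|/\eta$. By the resolvent identity, $|\xi-\widetilde\xi|+|V-\widetilde V|$ is at most a tame multiple of $\Xi$, w.o.p. on $\mathcal G$.

The factors $1-\zeta\xi$ and $\widetilde V-V_0$ are tame w.o.p. on $\mathcal G$. When $S=\{x\}$ they are negligible w.o.p. Indeed, the local law gives $\xi\approx1/\zeta$ and $V\approx V_0$, and Step 1 gives $\widetilde V\approx V$. Consequently, w.o.p. on $\mathcal G$,
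$$\big|(1-\zeta\xi)(V-V_0)-(1-\zeta\widetilde\xi)(\widetilde V-V_0)\big|\le\big(\text{negligible}+\text{tame}\cdot\mathbf 1_{S\ne\{x\}}\big)\,\Xi.\tag{4.3}$$

Let $\Pi_{\mathcal X}$ be the spectral projection of $K$ onto $(t,\infty)$. For $|S|\le L^2$ and $y\in S$, use (3.2), rotation invariance and Lemma 3.4(2) to get
$$\mathbb E\big[\|\Pi k_y\|^2\mid S\big]\le\frac2n\,\mathbb E\operatorname{tr}(\Pi_{\mathcal X}\Sigma)\le CL^4\bar\nu(t)+e^{-cL^2}.$$
The same bound holds for $f_x$, because $\|(\zeta-T)^{-1}\|\le2/\delta$ implies $\int f_wf_w^*\,d\mu(w)\preceq C\Sigma$. Since $\mathbb P\{S\ne\{x\}\}\le\varepsilon$, taking expectations in (4.3) and using (4.2) gives
$$\Big|\gamma(z)-\frac1\zeta\Big(1-\frac{\Psi(z)}{1-V_0}\Big)\Big|\le\text{negligible}\cdot\bar\nu(t)+n^{-1-c}.\tag{4.4}$$

**Step 4: Contraction.** For $h\in[t+2\eta L,CL^2]$, put $\varphi(z)=e^{-(z-h)^2/\eta^2}$. Cauchy's formula gives
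$$\int\varphi\,d\nu=\frac1{2\pi i}\Big(\int_{\mathbb R-i\eta}-\int_{\mathbb R+i\eta}\Big)\varphi(z)\gamma(z)\,dz.$$
Restrict both integrals to $|\operatorname{Re}z-h|\le\eta L$, at a cost $O(e^{-L^2})$. Replace $\gamma$ by the analytic function in (4.4). The product of that function with $\varphi$ integrates to zero around the rectangle, and the vertical sides contribute at most $n^Ce^{-L^2}$. Hence
$$\nu([h,h+\eta])\le\text{negligible}\cdot\bar\nu(t)+n^{-1-c}.$$

Sum over $O(L^5)$ intervals and use $\bar\nu(CL^2)\le e^{-cL^2}$. For $M$ large enough,
$$\bar\nu(t+2L^{-2})\le e^{-2}\bar\nu(t)+n^{-1-c}.$$
Start at $t=\lambda_*+2\delta$, where $\bar\nu\le1$, and iterate $\lceil L\rceil$ times. The total shift is $O(1/L)$, so $n\bar\nu(\lambda_*+3\delta)\to0$. This is the expected number of eigenvalues above $\lambda_*+3\delta$. ∎

## 5 Proofs of the lower bound and the corollaries

*Proof of Theorem 2.1.* By Proposition 4.3, it remains to show that
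$$\mathcal E=\{\lambda_{\max}(K)\le\lambda_*-\delta_0\}$$
has vanishing probability for each $\delta_0>0$. On $\mathcal E$, interlacing gives
$$\|G_Y(z)\|\le1/\delta_0\qquad\text{for all }Y\subset\mathcal X\text{ and }\operatorname{Re}z\ge\lambda_*.\tag{5.1}$$
Below, $z$ is independent of $n$, with $\operatorname{Re}z>\lambda_*$ and $\operatorname{Im}z>0$. Lemma 4.1 applies with a small enough $\delta$, and $\zeta_\infty(z)\to1$ as $z\to\lambda_*$. We may assume that one of three cases holds for all $n$.

**Case 1: The bulk, $s=1$.** By Lemma 3.5, $Q(k_x,k_x)\to1/\zeta_\infty(z)$ in probability. On $\mathcal E$, this form is w.o.p. Lipschitz in $z$ with constant $2/\delta_0^2$. The derivative of $1/\zeta_\infty$ is unbounded as $z\to2$. Evaluating at two suitable fixed points gives $\mathbb P(\mathcal E)\to0$.

**Case 2: A harmonic, $s=\theta$.** Choose $\ell$ with $t_\ell=1$ and put $f=\sqrt{N_\ell/n}\,P_\ell(\langle x,\cdot\rangle)$. Then $Tf=f$ and $\|f\|_2=1$. Also $\|f\|_\infty^2=v_\ell\to0$, by Proposition 3.1(3) if $d\to\infty$ and because $v=0$ otherwise. Thus $\|f\|_4\to0$, and the sampled vector satisfies $\|f\|\to1$ in probability. Lemma 3.5 gives
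$$Q(f,f)\to\frac1{\zeta_\infty(z)-1}\qquad\text{in probability}.$$
For $z$ close to $\lambda_*$ this is incompatible with (5.1), so $\mathbb P(\mathcal E)\to0$.

**Case 3: A cluster, $s^2=\lfloor\beta\rfloor\ge2$.** Here $s^2\le L$, so Lemma 3.2 gives $d\ge M\log L$. Also $d=o(L)$. If $\beta$ is bounded, put $j=\lfloor\beta\rfloor$. The limit of $\beta$ is not an integer, so $j\le(1-c_1)\beta$ for some $c_1>0$. If $\beta\to\infty$, put $j=\lfloor(1-c_1)\beta\rfloor$ with $c_1=\min\{\delta_0,1\}/4$. In both cases $(j+1)/s^2$ has a limit within $\delta_0/4$ of $\lambda_*$.

Take a maximal family of disjoint caps, each of $\mu$-measure
$$\mu_0=(\sqrt d\log d)^{-d}=n^{-(1+o(1))/\beta}\le\varepsilon.$$
Dividing the radius of a cap by $r\ge1$ divides its measure by at most $r^{d-1}$. Our caps therefore have radius at most $\alpha/(\sqrt d\log d)$. Their doubles cover the sphere, so their number lies between $2^{-d}n/\mu_0$ and $n^2$. The expected number containing exactly $j+1$ points is at least
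$$\frac{n\mu_0^{\,j}}{e\,2^d(j+1)!}\ge n^{c_1-o(1)},$$
because $\log(j+1)!=O(L\log L/(d\log d))=o(L)$. The counts are independent, so such a cap exists with high probability.

Condition on the set $S$ of sample points in a given cap, suppose that $|S|=j+1$, and let $W$ be the union of the cap and $B_S$. Proposition 3.6 applies to $Y=\mathcal X\setminus W$. By a union bound its conclusion holds for all such caps at once.

For $y,y'\in S$, the bounds $|P_\ell'|\le E_\ell/(d-1)$ and $\kappa\le d/(2\alpha)$ give
$$0\le1-P_\ell(\langle y,y'\rangle)\le\frac{E_\ell}{\kappa^2\log^2d}.$$
By Proposition 3.1, both this quantity and $t_\ell$ tend to zero in $\omega$-probability. Bounded convergence now gives, uniformly on $S\times S$,
$$u_Y(y,y')=s^{-2}\big(1/\zeta_\infty(z)+o(1)\big).$$
So $z-u_Y(S,S)$ maps the constant unit vector to a vector of norm
$$\Big|z-\frac{j+1}{s^2\zeta_\infty(z)}\Big|+o(1).$$
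This is at most $\delta_0/2$ for $z$ close to $\lambda_*$. By (3.4), $\|G_{Y\cup S}\|\ge2/\delta_0$, which is incompatible with (5.1). Hence $\mathbb P(\mathcal E)\to0$. ∎

*Proof of Corollary 2.2.* We have $p=(\sin\alpha_0)^{d+o(d)}$ and $\beta\to0$, so Theorem 2.1 applies. The ratio $\ell(a)/d$ converges to the positive root $\rho_a$ of $4\rho_a(1+\rho_a)=a\cot^2\alpha_0$, and $\rho_1=\rho$. By Stirling's formula,
$$d^{-1}\log N_{\ell(a)}\to(1+\rho_a)\log(1+\rho_a)-\rho_a\log\rho_a.$$
Letting $a\downarrow1$ in Proposition 3.1(2) gives $\theta^2=n\Lambda_-^2/p=e^{(R-R_{\rm KL}(\alpha_0)+o(1))d}$. ∎

*Proof of Corollary 2.3.* Here $\log(1/p)\sim\log n$, so (3.1) gives $\theta\to0$. Also $\beta\to2/c$ in $[0,\infty]$. Apply Theorem 2.1. ∎

## Appendix A. Spherical harmonic estimates

Let $c_d(1-t^2)^{(d-3)/2}$ be the density of one coordinate under $\sigma$, and put $q_j=P_j^{(d+2)}(\tau)$. The Funk–Hecke formula gives, for $\ell\ge1$,
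$$\lambda_\ell=c_d\int_\tau^1P_\ell(t)(1-t^2)^{(d-3)/2}dt=\lambda_1q_{\ell-1},\qquad \lambda_1=\frac{c_d\sin^{d-1}\alpha}{d-1}\in[p\tau,p].\tag{A.1}$$
See Fernandez V and Zhu (2026, Appendix A), where it is also shown that $\lambda_1\asymp p\tau$ for small $p$.

**Lemma A.1 (Decay near the pole).** *For $d\ge3$, $\ell\ge1$ and $0\le\phi\le\pi$,*
$$|P_\ell(\cos\phi)|\le2\exp\big(-c\min\{d,E_\ell\sin^2\phi/d\}\big).$$
*Moreover, $\lambda_\ell>0$ whenever $E_\ell\le\kappa^2$.*

*Proof.* By parity assume $\phi\le\pi/2$. Write $E=E_\ell$. The function $y=P_\ell(\cos\phi)$ solves $y''+(d-2)\cot\phi\,y'+Ey=0$. Define $\phi_1$ by $(d-2)\cot\phi_1=2\sqrt E$. The ratio $r=-y'/y$ starts at zero and satisfies
$$r'=E+r^2-(d-2)r\cot\phi.$$
For $\phi<\phi_1$ the right side is negative at $r=\sqrt E$. Thus $r\le\sqrt E$ and $y>0$ on $[0,\phi_1]$. If $E\le\kappa^2$, then $\alpha\le\phi_1$, so $\lambda_\ell>0$.

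On $[0,\phi_1]$, the identity $-y'(\phi)\sin^{d-2}\phi=E\int_0^\phi y\sin^{d-2}$ shows that $y$ decreases, and then that $r\ge E\sin\phi/(d-1)$. Hence $y\le\exp(-E\sin^2\phi/(2d))$ there. The Sonin function $y^2+(y')^2/E$ is nonincreasing on $[0,\pi/2]$, so $|y|\le\sqrt2\,y(\phi_1)$ beyond $\phi_1$. Finally,
$$E\sin^2\phi_1=\frac{E(d-2)^2}{4E+(d-2)^2}\ge c\min\{E,d^2\}.\qquad∎$$

*Proof of Proposition 3.1.*

**Step 1: Bounds in every dimension.** If $\lambda_\ell<0$, then $\ell\ge2$ and $(\ell-1)(\ell+d-1)\ge E_\ell/2>\kappa^2/2$. Lemma A.1 in dimension $d+2$ gives $|q_{\ell-1}|\le2e^{-cd\tau^2}$. This proves the upper bound on $\Lambda_-$.

By Bachoc et al. (2009, Theorems 4.1 and 6.2), a measurable subset of $\mathbb S^{d+1}$ with no two points at angle $\alpha$ has normalized measure at most $-\min_jq_j$. Take the open caps of radius $\alpha/2$ around a maximal $2\alpha$-separated set. Their union avoids the angle $\alpha$. It has measure at least $4^{-d-1}$, because the caps of radius $2\alpha$ cover. With (A.1), this proves the lower bound.

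If $\tau\le1/2$, then $\lambda_1\asymp p\tau$ and $c_d\asymp\sqrt d$ give $p\ge ce^{-2d\tau^2}$. This yields the last inequality in (3.1). From now on $d\to\infty$, and hence $d\tau^2\to\infty$.

**Step 2: The Cauchy law.** Run Brownian motion generated by the spherical Laplacian, started uniformly in a cap of radius $\alpha$. The probability that it lies in the cap at time $t/\kappa^2$ is $\sum_\ell\omega_\ell e^{-tE_\ell/\kappa^2}$. If $\Theta$ is its angle from the center, then $X_t=\kappa(\alpha-\Theta_{t/\kappa^2})$ solves
$$dX_t=\sqrt2\,d\mathsf B_t-2\,\frac{\cot(\alpha-X_t/\kappa)}{\cot\alpha}\,dt$$
for a standard Brownian motion $\mathsf B$.

Since $\kappa\sin\alpha\cos\alpha=(d-2)\tau^2/2\to\infty$, the drift tends to $-2$ locally uniformly. The density of $X_0$ is proportional to $\sin^{d-2}(\alpha-x/\kappa)$ on $0<x<\kappa\alpha$. Its logarithmic derivative is at most $-2$ and tends to $-2$. So $X_0$ converges in law to an exponential variable $X$ of rate $2$. Stopping on exit from compact intervals, we conclude that
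$$\sum_\ell\omega_\ell e^{-tE_\ell/\kappa^2}\to\mathbb P\{X+\sqrt2\,\mathsf B_t>2t\}=\operatorname{erfc}(\sqrt t)=\frac1\pi\int_{\mathbb R}\frac{e^{-t(1+x^2)}}{1+x^2}\,dx.$$
The continuity theorem for Laplace transforms proves part 1.

**Step 3: Growth of the multiplicities.** Since $(2\ell+d-2)^2=4E_\ell+(d-2)^2$, we have $\ell+d\le Cd/\alpha$ for $\ell\le\ell(4)$. In this range
$$E_{\ell+1}-E_\ell\le\frac{Cd}\alpha,\qquad\frac{N_{\ell+1}}{N_\ell}\ge1+\frac{d-3}{\ell+1}\ge1+c\alpha.$$
Also $\kappa^2\alpha^2/d\ge cd\tau^2\to\infty$. Hence, for fixed $1\le a<a'\le4$,
$$\alpha\big(\ell(a')-\ell(a)\big)\to\infty,\qquad\frac{N_{\ell(a')}}{N_{\ell(a)}}\to\infty,\qquad N_{\le\ell(a)}\le\frac{CN_{\ell(a)}}\alpha.\tag{A.2}$$

**Step 4: A pointwise bound.** Erdélyi et al. (1994, Theorem 1) show that the orthonormal polynomials $\hat p_j$ for the weight $(1-t^2)^b$, $b\ge0$, satisfy $(1-t^2)^{b+1/2}\hat p_j(t)^2\le C(1+b)$. With $b=(d-1)/2$ this reads
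$$c_{d+2}N_j^{(d+2)}q_j^2\sin^d\alpha\le Cd.$$
Use (A.1), $c_d\le c_{d+2}$ and $N^{(d+2)}_{\ell-1}=N_\ell E_\ell/(d(d-1))$ to get
$$\omega_\ell\le N_\ell\lambda_1q_{\ell-1}^2\le\frac{Cd^2}{E_\ell\sin\alpha}.$$
For $E_\ell\ge\kappa^2$ it follows that $\omega_\ell\le\min\{1,C\alpha/\tau^2\}\le C\alpha$. That is,
$$\lambda_\ell^2\le C\alpha p/N_\ell\qquad(\ell\ge\ell(1)).\tag{A.3}$$
Negative eigenvalues occur only in this range, and $N_\ell$ increases. This proves the upper bound in part 2.

**Step 5: The first sign change.** Fix $1<a_1<a_2<a$. The Jacobi matrix $\mathsf J$ of the polynomials $P_j^{(d+2)}$ has zero diagonal and off-diagonal entries $\frac12\cos\alpha_i$, where
$$\cot^2\alpha_i=\frac{4i(i+d-1)}{d(d-2)}.$$
For $i\ge\ell(a_1)$ we have $\cot^2\alpha_i\ge(1+c)\cot^2\alpha$, and hence $\cos\alpha_i\ge(1+c\alpha^2)\tau$. Put $r=\ell(a_2)-\ell(a_1)$. By comparison with a path on $r-1$ vertices, the leading block of $\mathsf J$ of size $\ell(a_2)-1$ has an eigenvalue at least $(1+c\alpha^2)\tau\cos(\pi/r)$. By (A.2) this exceeds $\tau$.

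Each $q_j$ is a positive multiple of the $j$th leading minor of $\tau-\mathsf J$. By Sylvester's criterion, the first index $j_0$ with $q_{j_0}\le0$ is less than $\ell(a_2)$.

**Step 6: Later values are controlled by the negative ones.** The three-term recurrence can be written
$$q_{j+1}-\tau q_j=\frac j{j+d}\,(\tau q_j-q_{j-1}).$$
It shows that
$$\mathcal Q_j=q_j^2-2\tau q_jq_{j+1}+q_{j+1}^2=q_j^2\sin^2\alpha+(q_{j+1}-\tau q_j)^2$$
is nonincreasing. Since $q_j\to0$, there is a first $i\ge j_0$ with $q_{i+1}\ge q_i$. Then $q_i\le0$ and $q_{i\pm1}\ge q_i$. These inequalities and the recurrence give $|q_{i+1}-\tau q_i|\le(1-\tau)|q_i|$, so $\mathcal Q_i\le2q_i^2\sin^2\alpha$. Hence $|q_j|\le\sqrt2|q_i|$ for all $j\ge j_0$.

It follows that $|\lambda_\ell|\le\sqrt2\Lambda_-$ for $\ell\ge\ell(a_2)$. By part 1 and (A.2),
$$c_a\le\sum_{\ell=\ell(a_2)}^{\ell(a)}\omega_\ell\le\frac{2\Lambda_-^2N_{\le\ell(a)}}p\le\frac{C\Lambda_-^2N_{\ell(a)}}{\alpha p}.$$
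This completes part 2.

Finally, let $1<a<a'<2$. Part 2, (A.2) and (A.3) give $|\lambda_\ell|=o(\Lambda_-)$ uniformly for $\ell\ge\ell(a')$. The remaining degrees have limiting $\omega$-mass $\mathbb P\{1+\mathsf Z^2<a'\}$. Letting $a'\downarrow1$ proves part 3. ∎

## Appendix B. Proof of the twin estimates

*Proof of Lemma 3.2.* If $s^2\ge1/\varepsilon$, then $B_x=\{x\}$ and there is nothing to prove. Otherwise (3.1) gives $c\,np\,16^{-d}/d\le\theta^2<L^M$. Thus $d\ge C_1M\log L$, where $C_1\ge1$ can be made as large as needed by increasing $C_0$. This proves part 2.

Let $\phi$ be the angle between $x$ and $y$. We use the standard bounds
$$\sigma\{y:\sin\phi\le r\}\le r^{d-1},\qquad N_{\le\ell}\le2\binom{\ell+d-1}{d-1}\le2\min\Big\{d^\ell,\ \Big(e+\frac{e\ell}{d-1}\Big)^{d-1}\Big\}.$$
Along a subsequence, one of three cases holds. In the first two we show that $\mu(B_x)\le n^{-2}$, which gives parts 1 and 3.

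**Case 1: $d\ge\varepsilon^{-4}$.** Laplace's representation is $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,Z)^\ell$, where $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. It gives $|P_\ell(t)|\le|t|+(d-1)^{-1/2}$ for $\ell\ge1$. Twins therefore satisfy $|\langle x,y\rangle|>\varepsilon/2$, and $\mu(B_x)\le2ne^{-cd\varepsilon^2}\le n^{-2}$.

**Case 2: $cL\le d\le\varepsilon^{-4}$.** The bound $N_{\le\ell}\le2d^\ell$ gives $\ell_0\ge c'L/\log L$. Outside a set of $\mu$-measure $n^{-2}$, we have $\sin\phi\ge n^{-3/(d-1)}\ge c'$. There Lemma A.1 gives $H\le2e^{-c''L/\log L}\le\varepsilon$.

**Case 3: $d=o(L)$.** Since $\varepsilon^{1/d}\ge1/e$ and $n^{1/(d-1)}\to\infty$, the second bound on $N_{\le\ell}$ gives $\ell_0\ge cd\,n^{1/(d-1)}$. By Lemma A.1, for an absolute constant $c_2>0$,
$$H(x,y)\le2\exp\big(-c_2d\min\{1,n^{2/(d-1)}\sin^2\phi\}\big).$$
Consequently,
$$\mu\{y:H(x,y)>2e^{-a}\}\le\Big(\frac a{c_2d}\Big)^{(d-1)/2}\qquad(0<a\le c_2d).\tag{B.1}$$

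Take $a=\log(2/\varepsilon)$, which is at most $e^{-4}c_2d$ when $C_1$ is large. Then $\mu(B_x)\le e^{-d}\le\varepsilon$, proving part 1. Except with probability $n^{-2}$, the set $B_x$ thus contains at most $2L/d=\beta\log d$ sample points. Those with $H\le2/d$ contribute at most $2\beta(\log d)/d=o(s^2)$ to the sum in part 3.

Taking $a=\log d$ in (B.1) shows that $\{H>2/d\}$ has $\mu$-measure at most $n^{-(1-o(1))/\beta}$. It therefore contains more than $(1+\delta')\beta$ sample points with probability at most $n^{-1-\delta'+o(1)}$. Each of these points contributes at most $1$. Since the limit of $\beta$ is not an integer $j\ge2$, a small enough $\delta'>0$ satisfies
$$\lfloor(1+\delta')\beta\rfloor\le(1+\delta/2)s^2$$
for large $n$. This proves part 3. ∎

## References

J. Alt, R. Ducatez, and A. Knowles. Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49, 2021.

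C. Bachoc, G. Nebe, F. M. de Oliveira Filho, and F. Vallentin. Lower bounds for measurable chromatic numbers. *Geom. Funct. Anal.* 19, 2009.

K. Bangachev and G. Bresler. On the Fourier coefficients of high-dimensional random geometric graphs. *STOC*, 2024.

F. Benaych-Georges, C. Bordenave, and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 2020.

Y. Cao and Y. Zhu. Spectra of high-dimensional sparse random geometric graphs. arXiv:2507.06556, 2025.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

T. Erdélyi, A. P. Magnus, and P. Nevai. Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. *SIAM J. Math. Anal.* 25, 1994.

Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.

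D. Féral and S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.* 272, 2007.

M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.

G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems Inform. Transmission* 14, 1978.

D. Kogan, S. Nandy, and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

G. Last and M. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121, 2011.

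G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

S. Liu, S. Mohanty, T. Schramm, and E. Yang. Local and global expansion in random geometric graphs. *STOC*, 2023.

Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
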